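# The Price of Deciding in One Pass in Chance-Constrained Generalized Assignment

Claude

*Autonomous unpublished manuscript*

***Abstract*—** The algorithm of Yang and Chakraborty for the chance-constrained generalized assignment problem (CC-GAP) lets each robot choose its tasks once, knowing nothing about later robots, and obtains half of the optimal payoff. We ask what share of the optimum a randomized algorithm of this kind can guarantee, and how the share depends on the uncertainty. For small tasks with deterministic consumption it is $1-1/e$. For small tasks with independent Gaussian consumption of $d$ resources, each under its own chance constraint, we prove that it lies between $\frac34(1-e^{-4/3})=0.5523\ldots$ and this number plus $2/d$. For one resource it is at most $0.63<1-1/e$.

The constant is one point on a curve that we determine completely. Over all constraints lying between a knapsack constraint and the same constraint with capacity scaled by $\beta$, the best share for small tasks is exactly $\max\{1/2,\ \beta(1-e^{-1/\beta})\}$. For tasks of any size, one half can be beaten if and only if $\beta>0.6275\ldots$. Gaussian constraints have $\beta=3/4$, so the factor 2 is not optimal in the original model, although our margin there is tiny. For independent two-point consumption, the best share tends to $1/2$ as the required probability tends to 1.

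## I. Introduction

In CC-GAP [1], robots earn payoffs for tasks and spend a random amount of a resource on each. Every robot must stay within its budget with probability at least $p$. In the algorithm of [1], the robots take turns. Each subtracts from its own payoffs those of the current holders, solves a chance-constrained knapsack problem (CC-KNAP), and takes the chosen tasks from their holders. With an exact subroutine this is 2-approximate.

This algorithm makes *one pass*: a robot acts once and needs no data from later robots. It can therefore be used when robots join the team over time. No deterministic algorithm of this kind does better. If the first robot can do only one of two equal tasks, the second may be able to do just the task that was taken. Randomization escapes this example, which leads to our question: *What share of the optimal payoff can be guaranteed in one pass, and how much of it is lost because consumption is uncertain?*

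**Contributions:** We allow $d$ resources per robot, with $d=1$ being the model of [1]. Put

$$\Gamma(\beta)=\beta\,(1-e^{-1/\beta}).$$

This function is increasing and equals $1/2$ at $\beta^*=0.6275\ldots$. For tasks that are small relative to the budgets, with $d$ fixed, we obtain the following optimal shares.

| Constraints | Best one-pass share for small tasks |
|---|---|
| Within a factor $\beta$ of linear | exactly $\max\{1/2,\Gamma(\beta)\}$ |
| Gaussian, $d$ resources | between $\Gamma(3/4)$ and $\Gamma(3/4)+2/d$ |
| Gaussian, one resource | between $0.552$ and $0.63$ |
| Two-point, one resource, $p=0.99$ | below $0.536$, with limit $1/2$ as $p\to1$ |

The Gaussian share is thus determined exactly in the limit of many resources. Without the smallness assumption, we prove that $\beta^*$ is still the exact threshold for beating $1/2$. For the model of [1], this gives a polynomial-time one-pass $(2-10^{-15})$-approximation. That last result is qualitative, and its constants are impractical. All upper bounds on shares hold for algorithms with unlimited computing power.

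## II. Related Work

The sequential algorithm in [1] follows Cohen, Katzir and Raz [2]. Its factor 2 holds for any constraints closed under taking subsets [3]. With all data available at once, the share $1-1/e-\epsilon$ for one resource follows from [4] and the approximation scheme for CC-KNAP of Goyal and Ravi [5].

If each robot can hold only one task, the one-pass problem is edge-weighted online matching with free disposal. There the share is at most $1-1/e$ [6]. Fahrbach, Huang, Tao and Zadimoghaddam [7] first beat $1/2$, and a recent preprint reaches $0.6$ [8]. Feldman et al. [9] obtain $1-1/e$ when each task has many copies, and Devanur et al. [10] extend this to arrivals that choose bundles. Our tasks have no copies. For chance constraints, we know of no earlier one-pass guarantee above $1/2$ and no earlier upper bound below $1-1/e$.

We borrow several tools. Accounting by payoff levels comes from [10], and exponential prices are used in [9], [10]. The penalty on low claims and the pairing of coin flips come from [7]. Our hard instances are branching versions of the triangular instance of [6]. The linearization in Lemma 1 is the one behind the $4/3$ bound of Cohen, Keller, Mirrokni and Zadimoghaddam for chance-constrained bin packing [11].

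## III. Problem Formulation

### A. One-pass assignment

Robot $i$ has payoff $a_{ij}\ge0$ for task $j$, and a family $\mathcal F_i$ of feasible bundles that is closed under taking subsets. In CC-GAP, $X\in\mathcal F_i$ means that for each of the $d$ resources

$$\sum_{j\in X}\mu_{ij}+C\sqrt{\sum_{j\in X}\sigma_{ij}^2}\le W_i. \tag{1}$$

The means $\mu_{ij}\ge0$, variances $\sigma_{ij}^2$ and budget $W_i>0$ depend on the resource. For independent Gaussian consumption and $p>1/2$, we have $C=\Phi^{-1}(p)>0$. Our results on (1) hold for every $C>0$, including the distribution-free constant $\sqrt{p/(1-p)}$ of [1].

*Definition 1:* A *one-pass algorithm* sees the robots of a fixed instance one at a time. On seeing robot $i$, it *claims* a bundle $X_i\in\mathcal F_i$, possibly at random. Each task finally goes to its claimant of highest payoff. The algorithm *guarantees* $\gamma$ if its expected payoff ALG is at least $\gamma$ times the optimum OPT.

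Each robot keeps a subset of its claim, so the final assignment is feasible for every outcome of the algorithm's coins.

### B. Nearly linear constraints

*Definition 2:* An instance is *$\beta$-linear*, for $0<\beta\le1$, if each robot comes with nonnegative task sizes in each resource such that

$$\ell_i(X)\le\beta\ \Longrightarrow\ X\in\mathcal F_i\ \Longrightarrow\ \ell_i(X)\le1.$$

Here the *load* $\ell_i(X)$ is the total size of $X$, maximized over the $d$ resources.

Given an integer $k$, a task is *small* for a robot if all its sizes are at most $1/k$, and *large* otherwise. The *small-task share* of a class of instances is the supremum, over $k$, of what can be guaranteed on its instances with only small tasks. Deterministic consumption is the case $\beta=1$.

*Lemma 1:* CC-GAP is $3/4$-linear, with sizes $\mu_{ij}/W_i+C^2\sigma_{ij}^2/W_i^2$.

*Proof:* After division by $W_i$, (1) reads $\mu+\sqrt v\le1$, and the total size is $\mu+v$. Feasibility implies $v\le1$, hence $\mu+v\le\mu+\sqrt v\le 1$. Conversely, $\sqrt v\le v+1/4$. ■

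**Geometric Interpretation:** On the variance-mean plane of [1], the line of load 1 is the chord joining the two intercepts of the parabola. The line of load $3/4$ is the parallel tangent.

## IV. Solution Approach

Each robot lists $L$ candidate bundles and then builds a random claim from them. We give the listing procedure first, then a claiming rule for small tasks, and then the extension to tasks of any size. Throughout this section, $\beta>\beta^*$.

### A. Listing candidates

A *cell* is a pair $\xi=(j,z)$ of a task and a level $z>0$. Robot $i$ *reaches* $\xi$ if $z\le a_{ij}$, and *covers* it if it also claims $j$. The team payoff is the total length of the covered cells.

Algorithm 1 keeps two nonnegative functions on cells. The reward $\phi$ never increases and the penalty $\chi$ never decreases. Neither depends on the random claims.

**Algorithm 1** One pass with $L$ candidates per robot

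```
1: for each robot i, in order of arrival, do
2:   for rounds l = 1, ..., L do
3:     Give task j the value ∫_0^{a_ij} φ(j,z) dz − ∫_{a_ij}^∞ χ(j,z) dz.
4:     List an α-approximate most valuable bundle S_il in F_i.
5:     Update φ and χ.
6:   Claim a bundle built from S_i1, ..., S_iL by the claiming rule.
```

Tasks of negative value are discarded before line 4. A round of robot $i$ that lists $j$ *hits* $\xi$ if $i$ reaches $\xi$. It *undercuts* $\xi$ if $i$ does not reach $\xi$ and $\xi$ has been hit before. The penalty will be zero on cells that have not been hit.

For a cell $\xi$, let $x_i$ be the number of hits by robot $i$ divided by $L$. Let $y$ be the running sum of the $x_i$. Define the *charge*

$$P=\frac1L\Big(\sum_{\text{hits}}\phi-\sum_{\text{undercuts}}\chi\Big),$$

with each term evaluated just before its round. Let $c$ be the probability that $\xi$ is eventually covered.

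*Lemma 2:* Algorithm 1 guarantees $\gamma/\alpha$ if, at the end, every cell satisfies

$$\text{(a)}\ \ c-P+\phi\ge\gamma,\qquad\qquad\text{(b)}\ \ c-P\ge\chi.$$

*Proof:* Let $O$ be the set of cells covered by an optimal assignment. The average value of a robot's candidates, summed over robots, is $\int P$. Values only decrease with time, so comparing each candidate with the robot's optimal bundle gives

$$\alpha\int P\ge\int_O\phi-\int_{O^c}\chi.$$

Integrating (a) over $O$ and (b) over $O^c$ now yields $\gamma\,\mathrm{OPT}\le\mathrm{ALG}+(\alpha-1)\int P$. By (b), $\int P\le\mathrm{ALG}$. ■

### B. Algorithm for small tasks

Choose $b$ and $k$ with $\beta^*<b<\beta-1/k$, and put

$$m(y)=\min\{1,by\},\qquad \eta=d\exp\!\big(-k(\beta-b-1/k)^2/2\big).$$

**Spread rule:** Each task $j$ has an independent uniform seed $\omega_j\in[0,1)$. It also has a step function $H_j$ on $[0,1)$, initially zero. Suppose $j$ is small for robot $i$ and lies in a fraction $x$ of its candidates. The robot reserves a set of measure $bx$ on which $H_j$ is lowest, and there replaces $H_j$ by $\max\{H_j,a_{ij}\}$. Let $T_i$ consist of the small tasks whose seeds lie in the sets it reserved. The robot claims $T_i$ if $\ell_i(T_i)\le\beta$, and otherwise claims nothing.

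*Lemma 3: (Coverage)* Spread claims are feasible. They cover $\xi$ with probability at least $(1-\eta)m(y^s)$, where $y^s$ is the part of $y$ due to robots for which $j$ is small.

*Proof:* Feasibility follows from Definition 2. A robot that reaches $\xi$, and for which $j$ is small, increases the measure of $\{H_j\ge z\}$ by $bx_i$, up to a maximum of 1. No other robot changes this set, so its final measure is $m(y^s)$.

Fix $\omega_j$ in this set. Then $j\in T_i$ for some robot $i$ that reaches $\xi$. The other tasks enter $T_i$ independently. In each resource their sizes are at most $1/k$ and their expected total is at most $b$. By Bernstein's inequality and a union bound, their load exceeds $\beta-1/k$ with probability at most $\eta$. ■

We use the price $\psi(y)=b(1-e^{y-1/b})^+$. It decreases from $\psi(0)=\Gamma(b)$ and satisfies $\int_0^y\psi=m(y)-\psi(0)+\psi(y)$. Hence

$$P_\psi:=\frac1L\sum_{n=0}^{Ly-1}\psi(n/L)\le m(y)-\Big(1-\frac1L\Big)\big(\psi(0)-\psi(y)\big).$$

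Also $\psi(0)-\psi(y)\ge e^{-1/b}m(y)\ge m(y)/5$, because $1/b<1.6$. For $L\ge2$ we obtain

$$m(y)-P_\psi+\psi(y)\ge\Gamma(b)-1/L,\qquad P_\psi\le0.9\,m(y). \tag{2}$$

**Theorem 1:** *(Small tasks)* Fix $d$, $\beta>\beta^*$ and $\epsilon>0$. For suitable constants $b,k,L$, Algorithm 1 with the spread rule guarantees $(\Gamma(\beta)-\epsilon)/\alpha$ on $\beta$-linear instances with only small tasks.

*Proof:* Take $\phi=\psi(y)$ and $\chi=0$, so that $P=P_\psi$. Here $y^s=y$. If $\eta\le0.1$, Lemma 3 and (2) give (b), and they give (a) with $\gamma=\Gamma(b)-\eta-1/L$. Choose $b$ close to $\beta$, and then $k$ and $L$ large. ■

This proof only needs candidates of load at most 1. Line 4 may therefore solve the deterministic knapsack problem $\ell_i(S)\le1$ instead. For CC-GAP with one resource, that is the risk-averse knapsack problem of [1] with the single index $\lambda=C^2/W_i$.

### C. Algorithm for tasks of any size

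The spread rule ignores large tasks. A feasible bundle has at most $K=dk$ of these, which lets us recover a gain on them by correlating the choices of different robots. We use two further rules.

**Plain rule:** Each robot claims one of its candidates, uniformly and independently. After robot $i$, a cell is uncovered with probability $u_i=\prod_{t\le i}(1-x_t)$.

**Linked rule:** Before the pass, draw a uniformly random order of the tasks and a fair coin for each task.

1. Robot $i$ draws two of its $L$ candidates, uniformly and independently, called its *front* and its *back*.
2. Its *flag* is the first task of the front, in the random order, that is large for $i$ and lies in only one of its candidates. There may be no flag.
3. The robots with flag $j$, in order of arrival, are paired as $(1,2),(3,4),\ldots$ or as $(2,3),(4,5),\ldots$, according to the coin of $j$.
4. The later robot of a pair claims its front if the earlier one claimed its back, and vice versa. Every other robot chooses front or back by a fresh fair coin.

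Call robot $i$ a *tagger* of $\xi$ if it hits $\xi$ exactly once, $j$ is large for it, and $\xi$ was undercut fewer than $L/4$ times before its turn. Put $\theta_0=0$. If $i$ is a tagger preceded by $n$ taggers, put

$$\theta_i=\theta_{i-1}+\frac{n\,u_i}{32KL^2},$$

and otherwise put $\theta_i=\theta_{i-1}$. Such a tagger has $u_i\le(1-1/L)^{n+1}$, so $\theta_i\le1/32$ always. Symbols without an index denote final values.

*Lemma 4: (Coverage)* The linked rule leaves $\xi$ uncovered with probability at most $u(1-\theta)+\frac2L(1-u)$.

*Proof:* Let $F_i$ and $B_i$ indicate that the front and the back of robot $i$ hit $\xi$. Both have mean $x_i$. Put $\Delta_i=F_i-B_i$, and let $\epsilon_i=\pm1$ record the choice of front or back. The indicator that $i$ covers $\xi$ is $(F_i+B_i+\epsilon_i\Delta_i)/2$.

Condition on all fronts and backs, the order, and the coins of the tasks. The signs are then independent and fair, except that paired signs are opposite. For $g<i$, let $U_{gi}$ be the conditional probability that no robot $t<i$ with $t\ne g$ covers $\xi$.

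Let $\pi_i$ be the unconditional probability that $\xi$ is uncovered after robot $i$. The front and back of $i$ are independent of the earlier claims. The term $\epsilon_i\Delta_i$ averages to zero unless $i$ is the later robot of a pair. Therefore

$$\pi_i=(1-x_i)\pi_{i-1}-\frac14\sum_{g<i}\mathbb E\big[\mathbf 1\{g,i\text{ paired}\}\,\Delta_g\Delta_i\,U_{gi}\big]. \tag{3}$$

*Negative terms.* A paired product $\Delta_g\Delta_i=-1$ needs equal flags, and either $F_g=B_i=1$ or $B_g=F_i=1$. A given task can be the flag of at most one candidate of a robot. Hence this event has probability at most $2x_gx_i/L$. Applying Cauchy–Schwarz within each pair gives

$$U_{gi}\le\prod_{t<i,\,t\ne g}\sqrt{1-\tfrac{F_t+B_t}2}\le\prod_{t<i,\,t\ne g}\Big(1-\tfrac{F_t+B_t}4\Big).$$

The last product is independent of that event. So the negative terms add to $\pi_i$ at most

$$E_i=\frac2L\sum_{g<i}\frac{x_g}2\,\frac{x_i}2\prod_{t<i,\,t\ne g}\Big(1-\frac{x_t}2\Big).$$

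The sum $\sum_iE_i$ equals $2/L$ times the probability that at least two of a family of independent events, with probabilities $x_t/2$, occur. It is therefore at most $\frac2L(1-u)$.

*Positive terms.* Let $g<i$ be taggers, and impose four conditions in turn.

- We have $F_g=F_i=1$, $B_g=B_i=0$, and $F_t=B_t=0$ for all other $t<i$. This has probability at least $u_i^2/L^2$.
- No robot between $g$ and $i$ that fails to reach $\xi$ has $j$ in its front. This is independent of the first condition. It has probability at least $1/2$, since there were fewer than $L/4$ undercuts.
- Task $j$ precedes the other large tasks of the two fronts. This has conditional probability at least $1/(2K)$. It makes $g$ and $i$ consecutive robots with flag $j$.
- The coin of $j$ pairs them. This has conditional probability $1/2$.

Under these conditions $\Delta_g\Delta_iU_{gi}=1$. Each earlier tagger thus lowers $\pi_i$ by at least $u_i^2/(32KL^2)$.

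By (3), $\pi_i\le(1-x_i)\pi_{i-1}-u_i(\theta_i-\theta_{i-1})+E_i$. Induction gives $\pi_i\le u_i(1-\theta_i)+\sum_{t\le i}E_t$. ■

We now combine the rules. Since $\Gamma(b)>1/2$, we can choose $k$ and $\delta>0$ so that

$$L=\lceil3000K/\delta^2\rceil\quad\text{satisfies}\quad\Gamma(b)-\eta\ge\tfrac12+3\delta+\tfrac2L. \tag{4}$$

Put $\rho=1/(100L)$ and $\tau=\delta/200$. One rule is drawn for the whole pass. It is spread with probability $\rho$, linked with probability $(1-\rho)\tau$, and plain otherwise.

With $\hat u_i=u_i(1-\tau\theta_i)$, the reward and penalty are

$$\phi=\frac{1-\rho}2\,\hat u+\rho\,\psi(y),\qquad\chi=\frac1{4L}\mathbf 1\{y>0\}.$$

During the turn of robot $i$, after $n$ hits, the current value of $\hat u$ is $\hat u_{i-1}(1-n/L)$. At the end of the turn it drops to $\hat u_i$.

**Theorem 2:** *(Tasks of any size)* Fix $d$ and $\beta>\beta^*$. With these choices, Algorithm 1 guarantees $(1/2+\delta\rho)/\alpha$ on all $\beta$-linear instances.

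*Proof:* Fix a cell. By Lemmas 3 and 4,

$$c\ge(1-\rho)\Big[1-\hat u-\frac{2\tau}L(1-u)\Big]+\rho(1-\eta)m(y^s). \tag{5}$$

Let $D$ be the number of undercuts, and define

$$R=\sum_{i:\,x_i\ge2/L}u_{i-1}x_i,\qquad G=\sum_iu_i(\theta_i-\theta_{i-1}).$$

The values of $\hat u$ before the hits of robot $i$, summed and divided by $L$, give $\hat u_{i-1}\big(x_i-\frac12x_i(x_i-\frac1L)\big)$. Also $\sum_ix_i\hat u_{i-1}=1-\hat u-\tau G$ by telescoping. Hence

$$P\le\frac{1-\rho}2\Big[1-\hat u-\tau G-\frac{(1-\tau\theta)R}{2L}\Big]+\rho P_\psi-\frac D{4L^2}. \tag{6}$$

*Condition (b).* This is trivial if $y=0$. Otherwise $1-u\ge1/L$, and $P_\psi\le m(y)\le2(1-e^{-y})\le2(1-u)$. Since $\hat u\le u$, (5) and (6) give

$$c-P\ge\Big[(1-\rho)\Big(\frac12-\frac{2\tau}L\Big)-2\rho\Big](1-u)\ge\frac1{4L}.$$

*Condition (a).* Let $\Lambda=m(y)-m(y^s)\le1$. From (2) and (4)–(6),

$$\frac{c-P+\phi-1/2}\rho\ge2\delta+\frac1L-\Lambda+24R+\frac{25D}L+0.24\,\delta LG. \tag{7}$$

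We show that the right side is at least $\delta$. This is immediate if $R\ge0.05$ or $D\ge L/4$, so assume neither holds.

Call a robot *early* if it hits the cell and $y<1/b$ before its turn. At most $1.6L+1$ early robots hit the cell exactly once. Each of them multiplies $u$ by $1-1/L$. The other early robots lower $u$ by at most $R$ in total. So after every early robot,

$$u_i\ge(1-1/L)^{1.6L+1}-R\ge0.15.$$

It follows that the early robots with repeated hits have total $x_i$ at most $R/0.15\le7R$.

Let $N$ be the number of early robots that hit once and for which $j$ is large. All of them are taggers. The early robots alone determine $m(y)$, so $\Lambda\le7R+N/L$. With $v=(N-1)^+/L$,

$$G\ge\frac{0.15^2}{32KL^2}\binom N2\ge\frac{0.0225\,v^2}{64K}.$$

By the choice of $L$, this gives $0.24\,\delta LG\ge v^2/(4\delta)\ge v-\delta$. As $N/L\le v+1/L$, the right side of (7) is at least $\delta$. Lemma 2 completes the proof. ■

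For the model of [1], take $d=1$, $\beta=3/4$, $b=0.7$, $k=5000$ and $\delta=0.01$. Then $\Gamma(b)-\eta>0.5302$, so (4) holds with $L=1.5\cdot10^{11}$, and $\delta\rho>6\cdot10^{-16}$.

The scheme of [5] solves CC-KNAP within any fixed factor $\alpha>1$ in polynomial time, without violating (1). All other steps take polynomially many arithmetic operations on step functions. With $\alpha=1+5\cdot10^{-16}$, Algorithm 1 is $(2-10^{-15})$-approximate.

## V. Worst-Case Instances

All our upper bounds use one random instance. By averaging, it suffices to consider deterministic algorithms.

**Tree instance:** Take a $q$-ary tree of depth $T$ whose root holds $n=q^TM$ tasks. The tasks of each internal node are split uniformly at random into $q$ equal children. The root is *active*. At each active internal node, one uniformly random child is *retired* and the others are active.

Each active internal node has a robot, and these robots arrive in breadth-first order. A robot has payoff 1 for the tasks of its node. For all other tasks it has zero payoff and zero consumption, and we ignore such claims.

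Write $N\ge M$ for the size of the robot's children and $f_c$ for the fraction of child $c$ in a bundle. In every version below, a whole child is feasible. Giving each robot its retired child shows

$$\mathrm{OPT}\ge n\big(1-(1-1/q)^T\big).$$

We may tell the algorithm which child is retired immediately after each claim.

For $0<\beta\le1$, define

$$V(z)=\beta(1-e^{-z/\beta}),\qquad h_z(f)=\min\{f,z\}+V\big((z-f)^+\big)-V(z).$$

*Lemma 5:* Suppose that every feasible bundle satisfies $\sum_cf_c\le1$ and

$$\sum_ch_z(f_c)\le V(z)\quad\text{for all }z\in[0,1]. \tag{8}$$

If a fraction $z_0$ of the tasks is initially unclaimed, the robots newly claim at most $n\big(V(z_0)+1/q+q/\sqrt M\big)$ tasks in expectation.

*Proof:* Use as potential the number of claimed tasks plus $\sum_\nu|\nu|V(z_\nu)$. The sum runs over the nodes already known to be active at which no robot has yet acted, and $z_\nu$ is the unclaimed fraction of $\nu$.

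Consider a robot whose node has unclaimed fraction $z$. Let its children have fractions $z_c$ before the claim and $z_c'\ge(z_c-f_c)^+$ after it. Averaged over the retired child, the potential changes by $N$ times

$$\sum_c\big[z_c-z_c'+V(z_c')\big]-qV(z)-\frac1q\sum_cV(z_c').$$

Since $0\le V'\le1$, each bracket is at most $h_{z_c}(f_c)+V(z_c)$. For the same reason, $V(z_c')\ge V(z)-|z_c-z|-f_c$. Concavity gives $\sum_cV(z_c)\le qV(z)$, and $h_z(f)$ is 1-Lipschitz in $z$. By (8), the displayed expression is at most $1/q+2\sum_c|z_c-z|$.

The split is uniform given the past, so $\mathbb E|z_c-z|\le1/(2\sqrt M)$. Finally, the values $N$ of all robots sum to at most $n$, since retired children are disjoint. ■

Take $z_0=1$, and let $T$ and $M$ grow. Under the hypotheses of the lemma, no guarantee above $\Gamma(\beta)+1/q$ is possible.

### A. The threshold

**Theorem 3:** Fix $d\ge1$ and $0<\beta\le1$. The small-task share of $\beta$-linear instances is exactly $\max\{1/2,\Gamma(\beta)\}$. On $\beta$-linear instances with tasks of any size, a guarantee above $1/2$ exists if and only if $\beta>\beta^*$.

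*Proof:* The guarantees come from [3] and Theorems 1 and 2.

For the upper bound, first let $\beta\ge\beta^*$. Give the tasks of a node size $1/N$. Call a bundle feasible if it lies within one child or has $\sum_cf_c\le\beta$. This family is $\beta$-linear.

Concavity gives $h_z(f)\le f(1-V'(z))=fV(z)/\beta$, which proves (8) for the second kind of bundle. For the first kind, $h_z(f)\le z-V(z)\le V(z)$, because $V(z)\ge zV(1)\ge z/2$. Apply Lemma 5 and let $q\to\infty$.

For $\beta<\beta^*$, every $\beta^*$-linear instance is also $\beta$-linear, so the bound $1/2$ carries over. ■

### B. Gaussian consumption

The family just used is artificial, and it is not clear in advance that parabolas can be as harmful. With enough resources they are.

**Theorem 4:** Let $\gamma_d$ be the small-task share of CC-GAP with $d$ resources, for any fixed $C>0$. Then

$$\tfrac34\big(1-e^{-4/3}\big)\le\gamma_d\le\tfrac34\big(1-e^{-4/3}\big)+\tfrac2d,\qquad\text{and}\qquad\gamma_1\le0.63.$$

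*Proof:* The lower bound is Lemma 1 with Theorem 1. For the upper bounds, set all budgets to 1.

*Many resources.* Let $d\ge2$, $q=\lfloor d/2\rfloor+1$ and $\beta=3/4$. For each $r\in\{1,\ldots,q-1\}$ we use two resources. In the first, tasks of the children $c\le r$ have mean 0 and variance $1/(C^2N)$, while the other tasks of the node have mean $1/N$ and variance 0. In the second, these roles are exchanged. Any remaining resource is unused.

A whole child is feasible. With $F=\sum_cf_c$, the constraints (1) say $F-U+\sqrt U\le1$, that is,

$$F-\tfrac34\le\big(\sqrt U-\tfrac12\big)^2, \tag{9}$$

for every proper prefix or suffix sum $U$ of $(f_1,\ldots,f_q)$. They imply $F\le1$, so (9) also holds for $U=0$ and $U=F$.

To check (8), we may replace $f_c$ by $\min\{f_c,z\}$. This preserves the constraints and the values $h_z(f_c)$. For $0<z\le1$ and $f\le z$,

$$h_z(f)=\frac{V(z)}\beta\Big[f-\frac{\beta(e^{f/\beta}-1-f/\beta)}{e^{z/\beta}-1}\Big]\le\frac{V(z)}\beta\Big[f-\kappa f^2\Big(1+\frac{4f}9\Big)\Big],$$

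where $\kappa=1/\big(2\beta(e^{1/\beta}-1)\big)>0.238$. It therefore suffices to prove

$$F-\tfrac34\le\kappa\sum_cf_c^2\,(1+4f_c/9).$$

Assume $F=\frac34+D^2$ with $0<D\le\frac12$, since otherwise there is nothing to prove. By (9), no prefix or suffix sum lies strictly between $(\frac12-D)^2$ and $(\frac12+D)^2$. This interval contains $1/4$ and has length $2D$. So the child $c$ at which the prefix sums pass $1/4$ has $f_c\ge2D$. The same holds for the child $c'$ at which the suffix sums pass $1/4$.

- If $c\ne c'$, the right side is at least $8\kappa D^2\ge D^2$.
- If $c=c'$, then $f_c\ge F-\frac12>\frac14$. The right side is at least $\frac{10}9\kappa f_c^2\ge f_c^2/4\ge D^2$.

Thus (8) holds. Lemma 5 gives $\gamma_d\le\Gamma(3/4)+1/q$, and $q\ge d/2$.

*One resource.* Take five groups of tasks, all of payoff 1 for the first robot. For this robot, group 0 has $5n$ tasks of mean $1/(5n)$ and variance 0. Groups 1 to 4 each have $4n$ tasks of mean 0 and variance $1/(4nC^2)$. Each whole group is feasible.

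After the first claim, retire one group: group 0 with probability $1/4$, and each other group with probability $3/16$. On each remaining group, run a tree instance with deterministic consumption $1/N$. These trees satisfy (8) with $\beta=1$, so now $V(z)=1-e^{-z}$. As $q$, $T/q$ and $M/q^2$ grow, $\mathrm{OPT}=(21-o(1))n$.

Suppose the first robot claims the fractions $f_0,\ldots,f_4$, and put $t=1-f_0$. Constraint (1) says $f_1+\cdots+f_4\le t^2$. By Lemma 5, up to $o(1)$,

$$\frac{\mathrm{ALG}}n\le5f_0+\tfrac{15}4V(t)+\sum_{c=1}^4\Big[4f_c+\tfrac{13}4V(1-f_c)\Big].$$

The brackets are increasing and concave in $f_c$, so this is at most

$$A(t)=5(1-t)+\tfrac{15}4V(t)+4t^2+13\,V(1-t^2/4).$$

We have $A''(t)=8-\frac{15}4e^{-t}-\frac{13}4(2+t^2)e^{t^2/4-1}$. This exceeds $8-3.75-2.87$ on $[0,\frac12]$ and $8-2.28-4.61$ on $[\frac12,1]$. Hence $A$ is convex and is largest at an endpoint. Finally, $A(0)<13.218$ and $A(1)<13.2297<21\cdot0.63$. ■

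### C. Two-point consumption

Small means and variances do not by themselves give the Gaussian guarantee. In the next result, feasibility refers to the exact probability of staying within budget.

**Theorem 5:** Let $1/2\le p<1$ and $\zeta=\ln(1/p)/\sqrt{2(1-p)}$. With one resource and independent nonnegative two-point consumption, no one-pass algorithm guarantees more than $(1+\zeta)/2$. This holds even if all means and variances are arbitrarily small relative to the budget.

*Proof:* Use the tree instance with budget 1, and put $\nu=\sqrt{2(1-p)}$. A task of child $c$ always consumes $\epsilon_c=(4N)^{c-q-1}$. With probability $\nu/N$ it also has a *jump*, consuming a further $1-N\epsilon_c$. Its mean and variance are $O(1/N)$. A whole child exceeds the budget only if it has two jumps, which has probability at most $\nu^2/2=1-p$.

Call the highest-numbered child that a claim meets its *main* child, choosing arbitrarily if the claim is empty. Let the main child be $c$. One jump in a child $c'<c$ makes the consumption at least $1-N\epsilon_{c'}+\epsilon_c>1$. So the number $g$ of claimed tasks outside the main child satisfies $(1-\nu/N)^g\ge p$. This gives $g\le\zeta N$.

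Credit every robot with its whole main child. A robot whose node lies inside an earlier main child then adds nothing. Any other robot adds at most $(1+\zeta)N$. Each of its $q-1$ other children stays active with probability $1-1/q$. The nodes of these other robots at depth $t$ therefore have expected total size $n(1-1/q)^{2t}$. Hence

$$\mathrm{ALG}\le(1+\zeta)\frac nq\sum_{t\ge0}(1-1/q)^{2t}=(1+\zeta)\frac{qn}{2q-1}.$$

Let $T\to\infty$ and then $q\to\infty$. ■

For $p=0.99$ the bound is below $0.536$, and hence below the Gaussian guarantee $0.552$. As $p\to1$ it tends to $1/2$, which the sequential algorithm attains with an exact subroutine.

## VI. Conclusion

We studied what can be guaranteed when robots choose their tasks in one pass. For constraints within a factor $\beta$ of linear, we found the exact share for small tasks and the exact threshold for beating one half with tasks of any size. The Gaussian parabola lies above this threshold. It still lowers the small-task share from $1-1/e$ to at most $0.63$ with one resource, and to $\frac34(1-e^{-4/3})$ in the limit of many resources. For two-point consumption, the advantage over the sequential algorithm vanishes as $p\to1$.

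Two questions remain open. One is the exact value of $\gamma_1$ between $0.552$ and $0.63$. The other is whether a substantial margin over one half is possible for tasks of any size.
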